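# The Cost of Merging Similar Sensing Actions in Goal POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The macro actions of Warnquist, Kvarnström, and Doherty treat similar versions of an action as interchangeable, with no guarantee on cost. We determine how many versions must be kept to obtain one. We consider repeatable sensing actions that have equal cost and two outcomes, leave the state unchanged, and depend on a hidden variable with $n$ values. The worst-case cost ratio over all goal POMDPs equals the expected number of readings needed to simulate the discarded versions exactly. Suppose that the outcome probabilities of the versions agree within a factor of two, and that $K$ versions are selected independently of the rest of the model. The best ratio that can be guaranteed is then infinite for $K\le n-2$, and $\Theta(nK/(K-n))$ for every polynomially bounded $K>n$. For arbitrary versions with $L$-bit probabilities, $O(n(n+L))$ of them suffice for a ratio polynomial in $n$ and $L$. This number is optimal up to a logarithmic factor when $L$ exceeds a constant multiple of $\log n$.

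## Introduction

The behavior of a sensing action often depends on the fully observable part of the state, as when the accuracy of a sensor varies with the position of a robot. Warnquist, Kvarnström, and Doherty (2013) group such versions of an action into classes by comparing their probabilities with a list of thresholds. The planner is then offered one macro action per class. More classes give a more faithful model but a larger branching factor. Their analysis concerns only whether the expected cost stays finite.

We ask how far this can be strengthened to a bound on the ratio between the optimal costs with and without merging. No fixed list of thresholds gives such a bound. However, a sensing action can be repeated, so several readings of the retained versions may replace one reading of a discarded version.

We show that the worst-case ratio is exactly the cost of such a replacement, and we use this to prove upper and lower bounds. All results concern equal-cost, two-outcome sensors that do not change the state. For a sensed variable with $n$ values and versions that agree within a factor of two, the best guarantee is of order $n^2$ with $n+1$ versions and of order $n$ with $2n$ versions. No polynomial number of versions improves on order $n$. We also treat versions that are not similar, where the precision of the probabilities necessarily enters. The upper bounds do not depend on the horizon, the number of versions, or the size of the remaining state space.

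## Problem Formulation

A goal POMDP has finite state, action, and observation spaces and an initial belief state. Goal states are absorbing and free, and every action has positive cost elsewhere. We write $V^*$ for the minimal expected cost. Allowing randomized, history-dependent policies does not change $V^*$, and the minimum is attained (Strauch 1966).

- An *environment* $\mathcal E$ is a goal POMDP with a distinguished state variable $H\in\{0,\dots,n-1\}$, where $n\ge2$. Its actions may change $H$ and the other variables arbitrarily.
- A *sensor* is a vector $p\in[0,1]^n$. *Reading* it is an action that leaves the state unchanged and costs 1 outside the goal states. The observation is 1 with probability $p(H)$ and 0 otherwise.
- For a finite family $\mathcal F$ of sensors, $\mathcal E[\mathcal F]$ is $\mathcal E$ with these reading actions added.

**Definition 1 (Loss).** The *loss* of $\mathcal G\subseteq\mathcal F$ is
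$$\ell(\mathcal G,\mathcal F)=\sup_{\mathcal E}\frac{V^*(\mathcal E[\mathcal G])}{V^*(\mathcal E[\mathcal F])},$$
where $\mathcal E$ ranges over the environments with $0<V^*(\mathcal E[\mathcal F])<\infty$.

**Macro actions.** To obtain this situation in the framework of Warnquist et al., add a fully observable position with one value per sensor and a rest value. The actions of $\mathcal E$ apply at rest. A deterministic support action of cost $1/2$ leads from rest to each position. A single sensing action of cost $1/2$ reads the local sensor and returns to rest.

Suppose the sensing action is split into $K$ classes and a path is chosen to each, using only the sensor tables and the position graph. The planner is then confined to $\mathcal E[\mathcal G]$ for some $\mathcal G$ with $|\mathcal G|\le K$. Our lower bounds therefore apply to every such splitting rule. Conversely, any $\mathcal G$ can be offered by giving its members classes of their own.

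The upper bounds also apply when the position persists between actions and only sensing depends on it. If any position can be reached from any other at cost at most $D$, they are multiplied by $1+D$.

**Definition 2 (Close Family).** A family $\mathcal F$ is *close* if $p(h)\le 2q(h)$ and $1-p(h)\le2(1-q(h))$ for all $p,q\in\mathcal F$ and all $h$. Let
$$\rho(n,K)=\sup_{\mathcal F\text{ close}}\ \min_{\mathcal G\subseteq\mathcal F,\ |\mathcal G|\le K}\ell(\mathcal G,\mathcal F).$$

Warnquist et al. use the thresholds 0.2, 0.4, 0.6, and 0.8. Every resulting class whose probabilities avoid the two outermost intervals is close.

## Simulating Discarded Sensors

We first remove the environment from the problem. We then show how to select sensors from which all the others can be simulated.

**Definition 3 (Simulation Cost).** A *procedure* over $\mathcal G$ reads sensors of $\mathcal G$ adaptively, may use private randomness, and outputs a bit $Y$ after $T$ readings. Let $P_h$ and $E_h$ denote probability and expectation when $H=h$ throughout. The procedure *simulates* $p$ if, for every $h$, it stops almost surely and $P_h(Y=1)=p(h)$. The *simulation cost* $\sigma(\mathcal G,p)$ is the infimum of $\max_hE_hT$ over such procedures, or $\infty$ if there are none.

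**Theorem 1 (Loss Equals Simulation Cost).**
$$\ell(\mathcal G,\mathcal F)=\max\Big\{1,\ \max_{p\in\mathcal F}\sigma(\mathcal G,p)\Big\}.$$

*Proof.* In a policy for $\mathcal E[\mathcal F]$, replace each reading by a simulation. The state does not change during a simulation, so the rest of the execution has the same distribution as before. This proves "$\le$".

Clearly $\ell\ge1$. Suppose $\ell\le\lambda<\infty$ and fix $p\in\mathcal F$. We show that $\sigma(\mathcal G,p)\le\lambda$. Let $\mu$ be a distribution on the values of $H$ with full support, and let $\gamma>0$.

Consider an environment with $R$ rounds. In each round $H$ is drawn afresh from $\mu$. The agent ends the round by reporting a bit $Y$, which costs $\gamma$ and reveals nothing. The state records the round number and, for each $h$, the sum $D_h$ of $Y-p(h)$ over the rounds with $H=h$. After round $R$ a last action leads to the goal. It costs $\gamma$ if $|D_h|\le\gamma R$ for all $h$, and $R^2$ otherwise.

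By Hoeffding's inequality, reading $p$ once per round and reporting the result costs at most
$$(1+\gamma)R+\gamma+2nR^2e^{-\gamma^2R/2}\le(1+2\gamma)R$$
for large $R$. Hence some policy for $\mathcal E[\mathcal G]$ costs at most $\lambda(1+2\gamma)R$. For large $R$ it pays $R^2$ with probability at most $\gamma$. Since $|D_h|\le R$, it satisfies $|E D_h|\le2\gamma R$.

Turn this policy into a procedure. Choose a round uniformly, generate the earlier rounds privately, play the chosen round with real readings, and output the report. The value of $H$ in a round is independent of the past, so
$$\mu(h)\,|P_h(Y=1)-p(h)|\le2\gamma,\qquad \sum_h\mu(h)E_hT\le\lambda(1+2\gamma).\tag{1}$$

A procedure is specified by the probabilities of its next step after each of countably many finite histories. As $\gamma\to0$, take a subsequence along which all of these converge. By (1) and Markov's inequality the tails of $T$ are uniformly small, so the limit stops almost surely and the output probabilities converge. The limit therefore simulates $p$. By Fatou's lemma it has $\sum_h\mu(h)E_hT\le\lambda$.

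Finally, the finite vectors $(E_hT)_h$ of simulations of $p$ form a nonempty convex set $C\subseteq[0,\infty)^n$. Suppose that $C$ misses $(-\infty,\lambda+\varepsilon)^n$ for some $\varepsilon>0$. A separating hyperplane gives a distribution $\mu$ with $\mu\cdot z\ge\lambda+\varepsilon$ on $C$. Mixing in a small amount of the uniform distribution gives a distribution of full support with $\mu\cdot z>\lambda$ on $C$. This contradicts the previous paragraph. □

In particular, fixed thresholds give no bound on the loss. For suitable $\alpha\ne\beta$ they place the sensors $(\alpha,\alpha)$ and $(\alpha,\beta)$ in one class. If path selection prefers the first, the loss is infinite.

Our simulations use two published results. A *coin of bias $c$* is a source of independent bits that equal 1 with probability $c$. Expected costs of nested procedures are multiplied using Wald's identity.

**Fact 1** (Huber 2016, Theorem 1). Let $C>1$ and $0<\varepsilon<1$. Given a coin of unknown bias $c\le(1-\varepsilon)/C$, one can flip a coin of bias $Cc$ using at most $9.5\,C/\varepsilon$ flips in expectation.

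**Fact 2** (Bhaskara, Mahabadi, and Vakilian 2023, Lemma 3.4 and the proof of Theorem 3.6, for a subset of maximum determinant). Let $K\ge d$. Every finite subset of $\mathbb R^d$ contains at most $K$ vectors $v_i$ such that each other member equals $\sum_ia_iv_i$ with $\sum_ia_i^2\le d/(K-d+1)$. Consequently $(\sum_i|a_i|)^2\le Kd/(K-d+1)$.

**Lemma 1.** Let $A\ge1$, and let $a_0,\dots,a_k$ be known reals with $\sum_i|a_i|\le A$. Suppose we have coins of unknown biases $c_1,\dots,c_k$ such that $t=a_0+\sum_{i\ge1}a_ic_i$ lies in $[1/8,7/8]$. Then a coin of bias $t$ can be flipped using $O(A^2)$ flips in expectation.

*Proof.* Add a constant coin $c_0=1$. Put $a'_0=2a_0+\sum_{i\ge1}a_i-1$, and $a'_i=a_i$ for $i\ge1$. Then
$$t-\tfrac12=\sum_{i\ge0}a_i'\,(c_i-\tfrac12),\qquad \sum_{i\ge0}|a_i'|\le B:=3A.$$
With probability $|a_i'|/B$, flip coin $i$ and complement the result if $a_i'<0$. With the remaining probability, flip a fair coin. The complement of this mixture has bias $(B+1-2t)/(2B)$.

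Multiply this bias by $2B/(B+1)$ using Fact 1 with $\varepsilon=1/(4B+4)$. The result is $1-2t/(B+1)$. Complement again, and multiply by $(B+1)/2$ using $\varepsilon=1/8$. The result is $t$. Each of the two nested stages uses $O(B)$ flips. □

**Theorem 2 (Close Families).** For all $K>n$,
$$\rho(n,K)=O\Big(\frac{nK}{K-n}\Big).$$

*Proof.* Select $\mathcal G$ by applying Fact 2 to the vectors $(p,1)\in\mathbb R^{n+1}$. Each discarded sensor is then $p=\sum_ia_ip_i$, where $p_i\in\mathcal G$, $\sum_ia_i=1$, and $A=\sum_i|a_i|$ satisfies $A^2\le K(n+1)/(K-n)$. By Theorem 1 it suffices to simulate $p$ with $O(A^2)$ readings.

If no $a_i$ is negative, one random reading suffices. Otherwise write $p=(1+\kappa)p^+-\kappa p^-$, where $1+2\kappa=A$ and $p^\pm$ are convex combinations of $\mathcal G$. Each of $p^\pm$ costs one reading, and $\{p,p^+,p^-\}$ is close.

Fix $h$. Let $p_o$ and $p_o^\pm$ be the probabilities of outcome $o\in\{0,1\}$, and put $q_o=(p_o^++p_o^-)/2$. Read $p^+$ or $p^-$, chosen uniformly, and call the outcome $o$. Output $o$ with probability
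$$t_o=\frac{p_o}{4q_o}=\frac{Ac_o-\kappa}{2},\qquad\text{where } c_o=\frac{p_o^+}{2q_o},$$
and otherwise start again. Each trial outputs $o$ with probability $p_o/4$. Thus the simulation is exact and takes four trials in expectation.

To flip a coin of bias $c_o$, read $p^\pm$ with fresh random signs until outcome $o$ occurs, and report whether the last sign was $+$. This takes $1/q_o$ readings in expectation. Closeness gives $t_o\in[1/8,1/2]$, so Lemma 1 yields a coin of bias $t_o$ with $O(A^2/q_o)$ readings. This coin is needed only with probability $q_o$, so a trial takes $O(A^2)$ readings. □

Without closeness, a tiny probability may have to be expressed as a difference of large ones. We avoid this by selecting sensors separately at each scale. A sensor has *$L$ bits* if all its entries are multiples of $2^{-L}$, where $L\ge1$.

**Theorem 3 (Arbitrary Families).** Every family of $L$-bit sensors has a subset of size at most $2n(L+1)+n^2$ with loss $O(nL^2+n^2\log n)$.

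*Proof.* Identify values of $H$ on which all sensors agree. Call a vector $f$ an *event* if $f=p$ or $f=1-p$ for some sensor $p$ of the family. For $j=0,\dots,L$, let $\tau_j=2^{-j}$ and define coordinatewise
$$c_j(f)=\frac{f}{f+\tau_j}.$$
A coin of this bias costs at most $1/\tau_j$ readings of $f$ in expectation. To flip it, repeat the following: output 0 with probability $\tau_j/(1+\tau_j)$, and otherwise read the sensor and output 1 if the event occurs.

*Selection.* For each $j$, use Fact 2 to keep at most $2n$ events $f_i$ such that every event satisfies
$$c_j(f)=\sum_ia_i\,c_j(f_i),\qquad\sum_i|a_i|\le\sqrt{2n}.\tag{2}$$
For each ordered pair $h\neq h'$, also keep an event $g_{h,h'}$ that maximizes $g(h)$ subject to $g(h')=0$, if one exists.

For each event $f$ we construct a procedure that *fires* with probability exactly $\theta f(h)$, where $\theta\ge1/8$ is the same for all events. To simulate $p$, repeatedly choose one of its two outcomes uniformly and run the procedure for that event. Output the first outcome that fires. This takes at most 16 runs in expectation.

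Fix $f$, and let $Z=\{h:f(h)=0\}$. Put $\eta=2^{-M}$, where $M$ is a sufficiently large constant multiple of $L+\log n$. We use three subroutines.

*Finding the scale.* For $j=0,1,\dots,L$ in turn, estimate $c_j(f)(h)$ within $1/20$, with failure probability at most $\eta$. By (2), one flip of a randomly chosen coin $c_j(f_i)$ gives an unbiased estimate of magnitude at most $\sqrt{2n}$. Hoeffding's inequality shows that level $j$ takes $O(nM/\tau_j)$ readings in expectation. Let $J$ be the first level whose estimate is at least $1/3$, or $\infty$ if there is none.

Call $j$ *good* if $\tau_j/3\le f(h)\le2\tau_j$. Suppose all estimates are accurate. If $h\in Z$, then $J=\infty$. Otherwise $c_L(f)(h)\ge1/2$, so $J\le L$. In this case $c_J(f)(h)>1/4$, and $c_{J-1}(f)(h)<2/5$ unless $J=0$. Hence $J$ is good.

*The local coin at level $j$.* If $j$ is good, then $c=c_j(f)(h)$ lies in $[1/4,2/3]$. Lemma 1 and (2) give a coin of bias $5c/4$. Draw $k\ge1$ with probability $\frac14(\frac45)^k$, flip this coin $k$ times, and succeed if all flips are 1. The success probability is
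$$\frac14\sum_{k\ge1}c^k=\frac{f(h)}{4\tau_j}.$$
For good $j$ this takes $O(n/\tau_j)$ readings and flips in expectation. Whether or not $j$ is good, we abort with failure after $\eta^{-1/2}$ readings and flips.

*Certification.* Read all the events $g_{\cdot,\cdot}$ in rounds. Succeed once every $h'\in Z$ has been excluded by an outcome that is impossible under $h'$. Abort with failure after $\eta^{-1/2}$ rounds. Certification never succeeds if $h\in Z$. If $h\notin Z$, then $g_{h,h'}(h)\ge f(h)$ for every $h'\in Z$, so it needs $O(\log n/f(h))$ rounds in expectation.

*The fast trial.* Choose level $j$ with probability $\tau_j/2$, and do nothing with the remaining probability. Run the scale search only up to level $j$. If $J=j$, flip the local coin. If that succeeds, run certification, and fire if it succeeds too.

Without estimation errors and aborts, the firing probability would be $f(h)/8$. By Markov's inequality, an abort at a good level, or during certification with $h\notin Z$, has probability $O(n2^L\sqrt\eta)$. The trial therefore fires with probability $f(h)/8+e(h)$, where
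$$e=0\text{ on }Z,\qquad |e(h)|\le\varepsilon=O(n2^L\sqrt\eta).\tag{3}$$

The scale search costs $\sum_j\tau_j\,O(nM/\tau_j)=O(nLM)$ in expectation. Local coins at good levels contribute $O(n)$. Certification after a good level occurs with probability at most $f(h)/8$ and contributes $O(n^2\log n)$. Work after levels that are not good contributes $O(L\eta\cdot n^2\eta^{-1/2})=O(1)$.

*Removing the error.* By (2) with $j=0$, any two values of $H$ differ on one of the events kept at level 0. They then differ by at least $2^{-L}$. So $O(n4^LM)$ readings give an estimate $\hat h$ that equals $h$ with probability at least $1-\eta$.

The *slow trial* computes $\hat h$. If $\hat h\notin Z$, it runs certification and, on success, fires with a probability $w(\hat h)$ to be chosen. Its expected cost is $O(n^24^LM)$, and it never fires on $Z$. Outside $Z$ its firing probabilities form the vector $Ww$, where $W(h,\hat h)$ is the probability of obtaining $\hat h$ and passing certification. After enlarging the constant in (3), every row of $W-I$ has absolute sum at most $\varepsilon$.

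Let $\beta=1/(n^24^L)$. Outside $Z$, solve
$$Ww=\frac f2-\frac{1-\beta}{\beta}\,e.$$
By the choice of $M$, the matrix $W$ is invertible and $\|w-f/2\|_\infty\le3\varepsilon/\beta\le2^{-L-1}$. Since $2^{-L}\le f\le1$ outside $Z$, the entries of $w$ lie in $[0,1]$.

Run the slow trial with probability $\beta$ and the fast trial otherwise. The errors cancel, and the procedure fires with probability exactly $\theta f(h)$, where $\theta=(1-\beta)/8+\beta/2$. Its expected cost is $O(nLM+n^2\log n)=O(nL^2+n^2\log n)$. Theorem 1 completes the proof. □

## Lower Bounds

Theorem 2 pays the square of the sum of the absolute coefficients in a linear representation. We first show that for weak sensors no adaptive procedure can do better.

**Definition 4 (Independent Vectors).** A list of vectors is *$A$-independent* if every expression of one of them as a combination $\sum_ia_iv_i$ of the others has $\sum_i|a_i|\ge A$.

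**Lemma 2.** If $\mathbb R^{n-1}$ contains $K+1$ vectors that are $A$-independent, then $\rho(n,K)\ge A^2$.

*Proof.* Assume $A>1$, so that the vectors are distinct. Scale them by a common factor into $[-1,1]^{n-1}$, and give each the extra coordinate $v(0)=0$. For $0<\delta\le1/3$, the sensors $(1+\delta v)/2$ form a close family.

Suppose $\rho(n,K)<\lambda<A^2$. By Theorem 1, for each $\delta$ one of these sensors is simulated from the others with $E_0T\le\lambda$. Along a sequence $\delta\to0$ it always corresponds to the same vector $v$. Call the other vectors $v_1,\dots,v_K$.

Encode the output $Y$ and the readings $z_1,z_2,\dots$ as $\pm1$, so that $E_hY=\delta v(h)$. Let $i_s$ be the sensor read at step $s$. Under $P_0$ the readings are fair, and the likelihood ratio of $P_h$ to $P_0$ is the martingale
$$\Lambda^h_s=\prod_{r\le s}\big(1+\delta\,v_{i_r}(h)\,z_r\big).$$
Interrupt the procedure with output 0 as soon as $|\Lambda_s^h-1|\ge\delta^{1/4}$ for some $h$. Write $T'$ and $Y'$ for the new stopping time and output.

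The increments of $\Lambda^h$ up to time $T'$ have magnitude at most $2\delta$, so $E_0(\Lambda^h_{T'}-1)^2\le4\delta^2\lambda$. By Chebyshev's inequality, an interruption has $P_0$-probability at most $4n\lambda\delta^{3/2}$. Since $\Lambda^h_{T'}\le4$, its $P_h$-probability is also $o(\delta)$. Thus
$$\delta v(h)+o(\delta)=E_0\big[Y'(\Lambda^h_{T'}-1)\big]=\delta\,E_0\Big[Y'\sum_{s\le T'}\Lambda^h_{s-1}v_{i_s}(h)z_s\Big].$$
Replacing $\Lambda^h_{s-1}$ by 1 changes the sum by a martingale whose second moment is at most $\delta^{1/2}\lambda$. Therefore
$$v(h)=\sum_ia_iv_i(h)+o(1),\qquad a_i=E_0\Big[Y'\sum_{s\le T':\,i_s=i}z_s\Big].$$
The coefficients do not depend on $h$. By the Cauchy–Schwarz inequality,
$$\sum_i|a_i|=E_0\Big[Y'\sum_{s\le T'}\operatorname{sgn}(a_{i_s})z_s\Big]\le\sqrt{E_0T'}\le\sqrt\lambda.$$
A convergent subsequence of the coefficient vectors gives $v=\sum_ia_iv_i$ with $\sum_i|a_i|<A$, a contradiction. □

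**Theorem 4 (Optimality for Close Families).**

1. If $K\le n-2$, then $\rho(n,K)=\infty$.
2. For every constant $C$ and all $n<K\le n^C$, we have $\rho(n,K)=\Omega\big(nK/(K-n)\big)$, where the implied constant depends only on $C$.
3. For all $K\ge2$, we have $\rho(n,K)=\Omega(n/\log K)$. A constant loss thus requires $2^{\Omega(n)}$ sensors.

*Proof.* We apply Lemma 2 in each case. For part 1, take $K+1$ linearly independent vectors. They are $A$-independent for every $A$.

In part 2 we may assume that $n$ is large, because $\rho\ge1$. First let $K\le5n/4$. Choose a power of two $t$ with $K-n+2\le t<2(K-n+2)$, and put $r=\lfloor(K+1)/(2t)\rfloor\ge1$. Let $U$ be an orthogonal $t\times t$ matrix with entries $\pm1/\sqrt t$. Let $N\subseteq\mathbb R^{K+1}$ consist of the vectors made of $r$ copies of some $y\in\mathbb R^t$, then $r$ copies of $Uy$, then zeros. Take the images of the $K+1$ unit vectors in $\mathbb R^{K+1}/N$, a space of dimension $K+1-t\le n-1$.

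Expressing one image by the others gives a vector $z\in N$ with an entry equal to 1 and $\|z\|_1=1+\sum_i|a_i|$. We have $\|y\|_1\ge\sqrt t\,\|Uy\|_\infty$ and $\|Uy\|_1\ge\sqrt t\,\|y\|_\infty$, so $\|z\|_1\ge r(1+\sqrt t)$. The images are therefore $r\sqrt t$-independent, and
$$\rho(n,K)\ge r^2t\ge\frac{K^2}{32(K-n+2)}.$$

For $K>5n/4$ we need only $\rho=\Omega(n)$. Unit vectors whose pairwise inner products have magnitude at most $1/A$ are $A$-independent, as is seen by taking the inner product of $v=\sum_ia_iv_i$ with $v$. Choose a prime $q\in[(n-1)/4,(n-1)/2]$ and let $k=\lceil2C\rceil<q$. For each polynomial $\phi$ over $\mathbb F_q$ of degree at most $k$ with $\phi(0)=0$, take
$$q^{-1/2}\big(e^{2\pi\mathrm i\phi(x)/q}\big)_{x\in\mathbb F_q}\in\mathbb C^q\cong\mathbb R^{2q}.$$
There are $q^k\ge K+1$ such vectors. By Weil (1948), the exponential sum of a nonconstant polynomial of degree at most $k<q$ has magnitude at most $(k-1)\sqrt q$. The inner products thus have magnitude at most $k/\sqrt q$, and $\rho\ge q/k^2$.

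For part 3, take $K+1$ normalized random sign vectors. By Hoeffding's inequality and a union bound, with positive probability all their pairwise inner products are $O(\sqrt{\log K/n})$. □

The next result shows that both terms in the size bound of Theorem 3 are needed.

**Theorem 5 (Size for Arbitrary Families).** Let $\lambda\ge2$ and $L\ge3\log_2(80\lambda)$. There is a family of $L$-bit sensors in which every subset with loss at most $\lambda$ has size $\Omega(n^2+nL/\log\lambda)$.

*Proof.* We give one family for each term, and show that no member of either can be discarded.

For each ordered pair $h\ne h'$, take the sensor that equals $1/2$ at $h$, zero at $h'$, and $2^{-L}$ elsewhere. A simulation of this sensor never outputs 1 under $h'$. Under $h$ it can therefore output 1 only after an outcome that is impossible under $h'$. Every other sensor produces such an outcome with $P_h$-probability at most $2^{-L}$. Hence $E_hT\ge2^{L-1}>\lambda$, and all $n(n-1)$ sensors must be kept.

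For the second family, let $m$ be the least power of two above $40\lambda$, and let $J=\lfloor L/(3\log_2m)\rfloor\ge1$. For $1\le j\le J$, put
$$\tau_j=m^{-3j},\qquad\Delta_j=m^{-2J-j}\le\tau_j.$$
For $h\ge1$, let $p_{h,j}$ equal $\tau_j+\Delta_j$ at $h$ and $\tau_j$ elsewhere. These sensors have $L$ bits. When $j$ increases by one, $\Delta_j$ decreases by a factor $m$ and $\Delta_j^2/\tau_j$ increases by a factor $m$.

Suppose $p_{h,j}$ is simulated from the others with $E_0T,E_hT\le s<m/40$. Let $P'$ be the law of the procedure when the sensors $p_{h,i}$ with $i<j$ behave as under $h$, and all others behave as under 0.

The laws $P'$ and $P_h$ differ only on the sensors $p_{h,i}$ with $i>j$, and there by at most $\Delta_j/m$ per reading. A coupling shows that $y=P'(Y=1)$ is within $s\Delta_j/m\le\Delta_j/2$ of $\tau_j+\Delta_j$.

The laws $P'$ and $P_0$ differ only on the sensors $p_{h,i}$ with $i<j$. For $0<x<x'<1$, the relative entropy of two coins satisfies
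$$\frac{(x'-x)^2}{2x'}\le\mathrm{kl}(x,x')\le\frac{(x'-x)^2}{x'(1-x')}.$$
Data processing and the chain rule for relative entropy now give
$$\frac{\Delta_j^2}{20\tau_j}\le\mathrm{kl}(\tau_j,y)\le\mathrm{KL}(P_0\,\|\,P')\le s\cdot\frac{2\Delta_j^2}{m\tau_j}.$$
This contradicts $s<m/40$. Since $m/40>\lambda$, all $(n-1)J$ sensors must be kept. □

## Related Work

The similarity classes and macro actions studied here are due to Warnquist, Kvarnström, and Doherty (2013). For fully observable models, Solan (2003) bounds the effect of small relative changes in the probabilities independently of the discount factor. Srivastava, Plarre, and Bullo (2011) study sensor selection for a fixed sequential hypothesis test. We know of no earlier trade-off between the number of retained sensors and a multiplicative guarantee that holds for all goal POMDPs.

Theorem 1 follows the pattern of Blackwell's (1953) comparison of experiments, which Greenshtein (1996) extended to sequential experiments. Bloedel and Zhong (2020) price an experiment by its cheapest sequential replication. Li and Liu (2026) rank sources by the experiments they can reproduce exactly with large sampling budgets. These works concern an unknown parameter that stays fixed. In a goal POMDP it can change after every reading, and Theorem 1 shows that the cost of reproducing a single reading is then decisive.

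Exact simulation of one coin by another is the Bernoulli factory problem (Keane and O'Brien 1994; Nacu and Peres 2005). We use Huber's (2016) linear factory as a black box. The power series in our local coin is a standard device of that literature. Repeating trials until one outcome fires is the Bernoulli race of Dughmi et al. (2017). Lemma 2 uses the idea of the sequential Cramér–Rao inequality (Wolfowitz 1947).

Fact 2 comes from work on barycentric and volumetric spanners (Awerbuch and Kleinberg 2008; Hazan and Karnin 2016). Bhaskara, Mahabadi, and Vakilian (2023) also give the random-vector argument used in part 3 of Theorem 4. The uncertainty principle for two incoherent bases (Donoho and Huo 2001) and the construction of nearly orthogonal vectors from Weil's bound are standard. Our contributions are the link from these geometric quantities to planning cost, in both directions, and the bounds for arbitrary families.

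## Discussion

The guarantees rely on sensing being repeatable, and they say nothing about merging actions that change the hidden state. They also weaken in proportion to the cost of moving between sensing positions. The simulations are needed only for the analysis. A solver can be run directly on the reduced model, whose optimal policy is at least as good as the simulating one.

The lower bounds use environments with long horizons and hidden counters, chosen after the sensors have been selected. A particular application may lose much less.

Some gaps remain. For close families we have not settled $K=n-1$ or $K=n$, nor the exact order of the loss for superpolynomial $K$. For arbitrary families the number of sensors is nearly optimal, but we do not claim that the loss in Theorem 3 is.

## Conclusion

For repeatable, equal-cost, two-outcome sensing actions, the worst-case cost of discarding some versions equals the cost of simulating them exactly. For close families this gives a tight trade-off between branching factor and plan quality at every polynomial size above $n$. For arbitrary $L$-bit families, $O(n(n+L))$ versions give a polynomial loss at any horizon. Sensors with many outcomes, and models in which travel dominates the cost, are natural next steps.
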